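# A Limit on the Cooperation Gain of Unsynchronized Partial Diffusion with Memoryless Combination Rules over Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In sequential partial diffusion LMS, each of $N$ nodes cycles through $B$ groups of entries and sends one group per iteration. We study networks whose nodes start their cycles at independent, uniformly random positions. A combination rule is called memoryless if the weights for an entry depend only on the node's own counter and on which neighbors are currently sending that entry. For $B\ge3$, bounded degrees and weights bounded away from zero, we prove an inequality that limits the small-step-size cooperation gain of every such rule. On trees, and on networks whose 2-connected blocks have bounded size, the gain is $o(N)$ in probability. If these networks also have uniformly subexponential growth, the gain is bounded in probability. Subdivided binary trees show that the growth rate permitted by the inequality is sharp up to a constant factor. On a chain with equal weights and unit regressor covariance, the loss occurs at every step-size up to $1/2$, and link noise creates an error floor independent of $N$. In contrast, doubly stochastic weights with self-weights bounded below, rescaled by one register per group, give a gain of order $N$ on every connected network without extra communication.

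**Index Terms**—Adaptive networks, cooperation gain, localization, noisy links, partial diffusion.

## I. INTRODUCTION

We consider a network of $N$ nodes that estimate a common vector by diffusion adaptation. The main reward of cooperation is a steady-state mean square deviation (MSD) about $N$ times smaller than that of an isolated node [1]. Partial diffusion LMS (PDLMS) [2] seeks this reward while sending only $L$ of the $M$ entries at each iteration. The entries are selected either stochastically or in a fixed cyclic order.

Vahidpour et al. [3] analyzed PDLMS over noisy links. In their simulations sequential selection outperforms stochastic selection, with all nodes reading the same counter. Uncoordinated sequential selection, in which nodes start from different patterns, is also used in partial-sharing algorithms. It has been analyzed by treating the selections as independent over time [4].

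This treatment is tempting. At any one iteration, sequential selection with random starting positions has exactly the distribution of stochastic selection. With doubly stochastic weights and self-weights bounded below, the latter has a gain of order $N$, by a theorem of Frasca and Hendrickx [5]. We ask whether some design of the combination weights gives the former the same guarantee. Our contributions are as follows.

(i) Suppose that $M/L\ge3$, the starting positions are independent and uniform, degrees are bounded, and weights are bounded away from zero. Theorem 1 bounds the small-step-size gain of *every memoryless combination rule* in terms of the network's cut vertices. The gain is sublinear in probability on all such trees, and bounded in probability on those of uniformly subexponential growth. The theorem makes no assertion about 2-connected networks.

(ii) Theorem 2 shows that a little memory removes the obstruction. Rescaling doubly stochastic weights by a local register gives a gain of order $N$ for all connected networks and all starting positions, provided self-weights are bounded below.

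(iii) Theorem 3 shows that the loss does not require vanishing step-sizes. It treats a chain with equal weights, unit regressor covariance and noisy links.

It is known that a lack of double stochasticity adds steady-state variance [6], and that speaking order affects broadcast averaging [7]. The mechanism here is localization of a random walk in a random environment. It was found by Sinai [8] and Golosov [9] for centered independent environments on the line, and has been studied on regular and Galton–Watson trees [10], [11]. Those works assume a statistically homogeneous environment. In our problem the tree is arbitrary, and the designer can use the weights to add an inhomogeneous drift. Theorem 1 is uniform over both choices.

Its proof builds on the idea behind Talagrand's level-one inequality [12] and adds a multiscale argument that replaces $N$ by a local volume. Theorem 2 adapts push-sum [13], which has been applied to random coordinate selection in [14]. Theorem 3 uses the valley method of [8], [9].

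Section II formulates the algorithm, and Section III proves the main bound. Section IV discusses the network MSD, Section V gives examples, and Section VI concludes.

### A. Notation

All data are real. Vectors are columns, except for the regressors. We write $\mathbb 1$ for the all-ones vector, $\otimes$ for the Kronecker product, and $\langle\cdot\rangle$ for an average over $B$ consecutive iterations. Logarithms are natural.

## II. PARTIAL DIFFUSION WITH NOISY INFORMATION EXCHANGE

The network is a connected undirected graph with $N\ge2$ nodes and degrees at most $\Delta$. At time $i$, node $k$ observes
$$d_{k,i}=u_{k,i}w^o+v_{k,i},\qquad w^o\in\mathbb R^M .$$

### A. Partial Diffusion with Noisy Links

Each node first adapts:
$$\psi_{k,i}=w_{k,i-1}+\mu u_{k,i}^T(d_{k,i}-u_{k,i}w_{k,i-1}). \tag{1}$$
It then combines each entry separately. Suppressing the entry index, let $S_{k,i}$ be the set of neighbors that send the entry at time $i$. Then
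$$w_{k,i}=\psi_{k,i}+\sum_{l\in S_{k,i}}a_{lk,i}\,(\psi_{l,i}+n_{lk,i}-\psi_{k,i}), \tag{2}$$
where $n_{lk,i}$ is link noise. Fixed weights $a_{lk,i}=c_{lk}$ give the adapt-then-combine PDLMS algorithm of [2], [3]. In that case we write $c_{kk}=1-\sum_{l\ne k}c_{lk}$.

### B. Entry Selection Methods

Let $M=BL$ and $\rho=1/B$. The entries form $B$ groups of size $L$.

In *stochastic* selection, each node independently sends a uniformly chosen group at each iteration. In *sequential* selection, node $k$ sends group $i-\theta_k \pmod B$ at time $i$. We call the counters *unsynchronized* if the offsets $\theta_k$ are independent and uniform modulo $B$. The offsets are drawn once, and the iterations themselves remain simultaneous.

### C. Memoryless Combination Rules

Under sequential selection, let $t_{k,i}\in\{1,\dots,B\}$ be the time from $i$ to the next transmission of the entry by node $k$. A rule is *memoryless* if
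$$a_{lk,i}=a_{lk}(S_{k,i},t_{k,i}).$$
The functions $a_{lk}$ are common to all entries and are chosen before the offsets are drawn. They may depend on the whole topology and on all data statistics.

The rule is *$(c,\eta)$-regular*, where $0<c,\eta<1$, if for all $t,t'$ and all $S,S'$ containing $l$,
$$a_{lk}(S,t)\ge c,\qquad a_{lk}(S,t)\ge\eta\, a_{lk}(S',t'),\qquad 1-\sum_{l'\in S}a_{l'k}(S,t)\ge\eta. \tag{3}$$
Any memoryless rule whose link weights and self-weights are at least $c$ is $(c,c)$-regular. This includes positive fixed weights, symmetric or not, and weights renormalized over the entries received.

## III. PERFORMANCE ANALYSIS

**Assumptions.**

(i) The regressors are zero-mean, independent across nodes and i.i.d. over time, with finite fourth moments. Their covariances satisfy $0\prec\lambda_{\min}I\preceq R_{u,k}\preceq\lambda_{\max}I$.

(ii) The measurement noises and the entries of the link noises are zero-mean, with variances $\sigma_v^2$ and $\sigma_c^2$. They are mutually independent and independent of the regressors.

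(iii) Entry selection is independent of all data and noise. Initial estimates are deterministic.

Let $\tilde w_i$ stack the errors $w^o-w_{k,i}$, and set
$$\mathrm{MSD}=\limsup_{i\to\infty}\tfrac1N\big\langle\mathbb E\|\tilde w_i\|^2\big\rangle .$$
For one entry, let $A_i$ be the row-stochastic matrix of (2), so that $A_i(k,l)=a_{lk,i}$ for $l\in S_{k,i}$. Connectivity and positive self-weights give $A_n\cdots A_i\to\mathbb 1\pi_i^T$ almost surely as $n\to\infty$. The probability vectors $\pi_i$ satisfy $\pi_i^T=\pi_{i+1}^TA_i$. Define the *cooperation gain*
$$G=\frac{1}{\langle\mathbb E\|\pi_i\|^2\rangle}\in[1,N]. \tag{4}$$
It is the same for all entries. Under sequential selection, MSD and $G$ are evaluated for given offsets, and so are functions of the offsets.

### A. Balance Equations for Sequential Selection

Consider an entry of group 0. Suppose its weights are $B$-periodic, with self-weights at least $\eta$, and put $\zeta=\eta^\Delta$.

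For neighbors $k,l$, let $D(k,l)\in\{1,\dots,B\}$ be congruent to $\theta_k-\theta_l$. Let $a_{lk}$ be the weight that $k$ uses when $l$ transmits. Define
$$b_k(t)=\sum_{l:\,D(k,l)=t}a_{lk},\qquad \omega(k,l)=a_{lk}\prod_{t<D(k,l)}\big(1-b_k(t)\big),\qquad m_k=\pi_{k,\theta_k}. \tag{5}$$
The recursion for $\pi_i$ gives $\pi_{k,\theta_k-t}=m_k\prod_{t'\le t}(1-b_k(t'))$ for $0\le t<B$. One further step, at which $k$ transmits, gives
$$m_k\sum_l\omega(k,l)=\sum_l m_l\,\omega(l,k). \tag{6}$$
Thus $m$ is stationary for the rates $\omega$. Each product in (5) has at most $\Delta$ nontrivial factors, so $\zeta m_k\le\pi_{k,i}\le m_k$. With $p(k)=m_k/\sum_lm_l$, we obtain
$$\frac{\zeta}{\max_kp(k)}\le G\le\frac1{\zeta^2\|p\|^2}. \tag{7}$$

For a regular memoryless rule, the row $\omega(k,\cdot)$ depends only on $D(k,\cdot)$. Changing the offsets changes each rate by a factor of at most $1/(\eta\zeta)$.

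### B. Mean-Square Performance

The following standard small-step-size calculation justifies definition (4).

**Lemma 1.** Let link weights be at least $c$ and self-weights at least $\eta$. Consider either stochastic selection with fixed weights, or sequential selection with $B$-periodic weights that agree for all groups up to their time shift. There is $\mu_0>0$, which may depend on the network, such that for $0<\mu\le\mu_0$ the algorithm is mean-square stable and
$$\mathrm{MSD}\asymp\frac MG\Big(\mu\sigma_v^2+\frac{\rho\,\sigma_c^2}{\mu}\Big). \tag{8}$$
The implied constants depend only on $c,\eta,\Delta,\lambda_{\min},\lambda_{\max}$. If $R_{u,k}=I$ and $\sigma_c=0$, then $\mathrm{MSD}\sim M\mu\sigma_v^2/(2G)$ as $\mu\to0$, which is the non-cooperative MSD divided by $G$.

*Proof:* The errors obey
$$\tilde w_i=\mathcal A_i\big[(I-\mu\mathcal R_i)\tilde w_{i-1}-\mu s_i\big]-n_i. \tag{9}$$
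Here $\mathcal A_i$ collects the matrices $A_i$ of all entries, $\mathcal R_i=\mathrm{diag}\{u_{k,i}^Tu_{k,i}\}$, $s_i=\mathrm{col}\{u_{k,i}^Tv_{k,i}\}$, and $n_i$ is the weighted link noise.

Let $\mathcal E=\mathbb 1\otimes I_M$ and $P_i=[P_{1,i},\dots,P_{N,i}]$, where the diagonal matrix $P_{k,i}$ lists $\pi_{k,i}$ for all entries. Then $P_{i+1}\mathcal A_i=P_i$, $\mathcal A_i\mathcal E=\mathcal E$ and $P_i\mathcal E=I$.

Over $B$ iterations, the second moment of the error evolves as
$$\Sigma\mapsto\mathcal T_\mu\Sigma+\mu^2\sigma_v^2Y_\mu+\sigma_c^2Y'_\mu,$$
with coefficients polynomial in $\mu$. The powers of $\mathcal T_0$ converge to the projection $\Pi\Sigma=\mathcal E\,\mathbb E[P_1\Sigma P_1^T]\,\mathcal E^T$. Hence the eigenvalue 1 of $\mathcal T_0$ is semisimple, and the others lie inside the unit circle.

The average $\bar\pi_k=\langle\mathbb E\pi_{k,i}\rangle$ is the same for all entries. With $H=\sum_k\bar\pi_kR_{u,k}$ and $\mathcal LX=HX+XH$, expansion gives
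$$\Pi\mathcal T_\mu(\mathcal EX\mathcal E^T)=\mathcal E\big[X-\mu B\,\mathcal LX+O(\mu^2)\big]\mathcal E^T .$$
The operator $\mathcal L$ has positive eigenvalues. First-order eigenvalue perturbation [15, Ch. II] therefore gives stability for small $\mu$, and block inversion gives $\mu(I-\mathcal T_\mu)^{-1}\to(B\mathcal L)^{-1}\Pi$.

Moreover, $\Pi Y_0=B\,\mathcal EQ\mathcal E^T$ and $\Pi Y_0'=Bq\,\mathcal E\mathcal E^T$, where
$$Q=\Big\langle\mathbb E\sum_kP_{k,i}R_{u,k}P_{k,i}\Big\rangle,\qquad q=\Big\langle\mathbb E\sum_k\pi_{k,i+1}^2\sum_{l\in S_{k,i}}a_{lk,i}^2\Big\rangle .$$
It follows, at every phase of the period, that
$$\mathrm{MSD}=\tfrac{1+o(1)}2\,\mathrm{tr}\Big[H^{-1}\Big(\mu\sigma_v^2Q+\frac{\sigma_c^2q}{\mu}I\Big)\Big].$$
Now $\mathrm{tr}\,Q$ lies between $\lambda_{\min}M/G$ and $\lambda_{\max}M/G$. Also $q\asymp\rho/G$. In the sequential case this holds because each link is used once per period and $\zeta m_k\le\pi_{k,i}\le m_k$. In the stochastic case it holds because $S_{k,i}$ is independent of $\pi_{i+1}$. For $R_{u,k}=I$ we have $H=I$ and $\mathrm{tr}\,Q=M/G$. ∎

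### C. Influence Across Cut Vertices

Fix a root $o$. The *parent* of a node $y\ne o$ is the nearest other node that lies on every path from $y$ to $o$. This defines the *cut tree*, which has the same nodes as the network. Let $V(r)$ be the largest number of nodes within cut-tree distance $r$ of a node. Note that $V(r+r')\le V(r)V(r')$.

A tree is its own cut tree. If all 2-connected blocks of the network have at most $Q_0$ nodes, a cut-tree ball of radius $r$ lies in a network ball of radius $Q_0r$.

Write $y=y_0,y_1,y_2,\dots$ for the ancestors of $y$. Let $\ell(y,x)$ be the index of the nearest common ancestor of $x$ and $y$ in this list. Their cut-tree distance is $\ell(y,x)+\ell(x,y)$. Put
$$\Lambda=2(\Delta^2+1)\log\frac1{\eta\zeta}.$$

**Lemma 2.** Let $B\ge3$, let the counters be unsynchronized, and let the rule be memoryless and $(c,\eta)$-regular. Fix $y$ of depth at least 6, and put $J=\lfloor\mathrm{depth}(y)/6\rfloor$ and $h(x)=\lfloor\ell(y,x)/6\rfloor$. On an extension of the probability space there are a $\sigma$-field $\mathcal F$, positive $\mathcal F$-measurable numbers $\gamma_x$, and variables $X_1,\dots,X_J$ with the following properties.

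(a) Given $\mathcal F$, the $X_j$ are independent, and each lies in an interval of length $\Lambda$.

(b) The probability vector $\tilde p(x)\propto\gamma_x\exp(-X_1-\dots-X_{h(x)})$ satisfies $e^{-2\Lambda}\le\tilde p(x)/p(x)\le e^{2\Lambda}$.

(c) $\mathbb E[\,|X_j-z|\mid\mathcal F]\ge2cB^{-\Delta-2}$ for every real $z$.

*Proof:* Let $T_v$ consist of $v$ and its descendants, and let $T_v^\circ=T_v\setminus\{v\}$. Every link leaving $T_v^\circ$ ends at $v$. Summing (6) over $T_v^\circ$ shows that the balance equation at $v$ holds separately on its two sides.

Cut the network at $y_0,y_6,\dots,y_{6J}$. This produces two end pieces and the pieces
$$\Gamma_j=T_{y_{6j}}\setminus T^\circ_{y_{6j-6}},\qquad 1\le j\le J.$$
Each piece is connected, and $m$ solves its own balance equations. Ratios of $m$ within a piece are therefore determined by the rates within that piece.

Put $v_j=y_{6j-3}$ and represent the offsets as
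$$\theta_k=\theta_k'+\sum_j\big(\alpha_j\mathbf 1\{k\in T_{v_j}\}+\beta_j\mathbf 1\{k\in T^\circ_{v_j}\}\big)\pmod B,$$
with all $\theta'_k,\alpha_j,\beta_j$ independent and uniform. Let $\xi_j$ consist of $\alpha_j$, $\beta_j$ and the values of $\theta'$ at $v_j$ and its neighbors. Let $\mathcal F$ be generated by the remaining values of $\theta'$.

The variable $\xi_j$ affects only the rows of $\omega$ at nodes within network distance 2 of $v_j$. There are at most $\Delta^2+1$ such nodes, and they belong to no piece other than $\Gamma_j$.

By the Markov chain tree theorem [16], a stationary weight is proportional to a sum over spanning trees of products containing at most one rate from each row. Changing $\xi_j$ thus changes each logarithmic ratio within $\Gamma_j$ by at most $\Lambda$, and changes no ratio within another piece. Setting
$$X_j=\log m_{y_{6j-6}}-\log m_{y_{6j}}$$
proves (a). The nodes $x$ and $y_{6h(x)}$ lie in a common piece, so $m_x/m_{y_{6h(x)}}$ is within a factor $e^\Lambda$ of an $\mathcal F$-measurable number $\gamma_x$. This proves (b).

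For (c), write $v=v_j$. With probability at least $B^{-\Delta}$, $\theta'$ is constant on $v$ and its neighbors. Condition on this event and on the constant. All neighbors outside $T_v$ then have the same value $D(v,\cdot)=t$, and all neighbors inside have the same value $t'$. Both sets of neighbors are nonempty, and $t,t'$ are independent and uniform.

Split $\Gamma_j$ at $v$. Apart from the row of $v$, the upper rates depend only on $t$ and the lower rates only on $t'$. If $t\ne t'$, memorylessness gives the same property for the weights that $v$ assigns to the two sides.

The only interaction is the product in (5), which multiplies all rates from $v$ into the side with the larger value of $D$ by one common factor. The stationary weights on that side, relative to $m_v$, are multiplied by the same factor. Hence, for $t\ne t'$,
$$X_j(t,t')=F(t)+F'(t')-\delta(t)\mathbf 1\{t<t'\}+\delta'(t')\mathbf 1\{t'<t\},$$
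for some functions $F,F'$ and some $\delta,\delta'\ge-\log(1-c)\ge c$. The functions $F,F'$ cancel in the cyclic sum
$$X_j(1,2)+X_j(2,3)+X_j(3,1)-X_j(2,1)-X_j(3,2)-X_j(1,3)=-\delta(2)-\delta'(2). \tag{10}$$
The distances of these six values from any $z$ therefore add up to at least $2c$. Each pair has conditional probability $B^{-2}$, which proves (c). ∎

Identity (10) explains why no memoryless rule can remove the effect of the offsets.

### D. The Limit on the Cooperation Gain

**Theorem 1 (Limit for Memoryless Rules).** Let $B\ge3$. There is a constant $C=C(\Delta,\eta,B)$ with the following property. Consider any connected network with degrees at most $\Delta$, sequential selection with unsynchronized counters, and any $(c,\eta)$-regular memoryless rule. For every integer $r\ge1$ and every $g$ with $CV(r)\le g\le N$,
$$\boxed{\ \mathbb P(G\ge g)\le\frac Cc\sqrt{\frac{\log\min\{V(r),\,2N/g\}}{r}}\ } \tag{11}$$

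*Proof:* The symbol $\lesssim$ hides constants depending only on $\Delta,\eta,B$. For large $C$ the claim is trivial when $r<12$. Assume $r\ge12$ and put $n=\lfloor r/12\rfloor$. Since $V(r)<N$, we have $V(r)\ge r+1$.

*Step 1: A large gain requires influential nodes that are far apart.* Call $y$ *light* if $p(y)\le2/(\zeta^2g)$. If $G\ge g$, then (7) and Markov's inequality show that light nodes have $p$-mass at least $1/2$.

Light pairs at distance at most $r$ have product mass at most $2V(r)/(\zeta^2g)$, which is at most $1/8$ when $C\ge16/\zeta^2$. Light pairs at greater distance thus have mass at least $1/8$. Let
$$\mathcal P=\{(x,y):\ \ell(y,x)\ge\ell(x,y),\ \ell(y,x)\ge6n\}.$$
By symmetry in $x$ and $y$,
$$\mathbb P(G\ge g)\le16\,\Theta,\qquad \Theta=\sum_{(x,y)\in\mathcal P}\mathbb E\big[p(x)p(y)\mathbf 1\{y\text{ light}\}\big]. \tag{12}$$

*Step 2: A one-coordinate inequality.* Fix $y$ of depth at least $6n$ and apply Lemma 2. The construction depends on $y$, but only expectations will be summed over $y$. By Lemma 2(b), $\sum_y\mathbb E\tilde p(y)\lesssim1$.

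Using a randomized quantile transform, write $X_j$ as a nondecreasing function of $U_j$, where the $U_j$ are independent and uniform on $(0,1)$ given $\mathcal F$. Then $\varepsilon_j=\mathrm{sign}(U_j-\frac12)$ are independent fair signs. With $q_j=\sum_{x:h(x)\ge j}\tilde p(x)$,
$$\frac{\partial\log\tilde p(x)}{\partial X_j}=q_j-\mathbf 1\{h(x)\ge j\}. \tag{13}$$
Thus $\tilde p(y)$ increases with every $X_j$, and $\tilde p(x)$ decreases with $X_j$ for $j\le h(x)$. Varying one $X_j$ changes each $\tilde p(x)$ by a factor of at most $e^\Lambda$.

Let $\mathbb E_j$ integrate over $U_j$ alone. We claim that for $j\le j'\le J$ and $0<\tau\le\infty$,
$$c\,\mathbb E_j\big[\tilde p(y)\,q_{j'}\,\mathbf 1\{\tilde p(y)\le e^{-\Lambda}\tau\}\big]\lesssim\mathbb E_j\big[\varepsilon_j\min\{\tilde p(y),\tau\}\big]. \tag{14}$$
Regard $f=\min\{\tilde p(y),\tau\}$ as a nondecreasing function of $X_j$, and let $z$ be the value of $X_j$ at $U_j=\frac12$. The right side equals $\mathbb E_j|f(X_j)-f(z)|$, which is nonnegative.

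If the left side is nonzero, then $\tilde p(y)\le\tau$ throughout the interval of Lemma 2(a). On that interval,
$$f'=\tilde p(y)q_j\ge\tilde p(y)q_{j'}\ge e^{-2\Lambda}\sup\tilde p(y)q_{j'}.$$
Lemma 2(c) now gives (14).

*Step 3: The bound involving $2N/g$.* Take $\tau=2e^{3\Lambda}/(\zeta^2g)$, so that a light $y$ has $\tilde p(y)\le e^{-\Lambda}\tau$. Sum (14) over $j\le n$ with $j'=n$, and put $W=\varepsilon_1+\dots+\varepsilon_n$. For every $t>0$, Hoeffding's inequality gives
$$cn\Theta\lesssim\sum_y\mathbb E\big[W\min\{\tilde p(y),\tau\}\big]\lesssim t+N\tau\,\mathbb E(W-t)_+\lesssim t+\frac Ng\sqrt n\,e^{-t^2/2n}.$$
Choosing $t=\sqrt{2n\log(2N/g)}$ yields
$$\Theta\lesssim\frac1c\sqrt{\frac{\log(2N/g)}n}. \tag{15}$$

*Step 4: Atypical blocks contribute little.* Divide the positive integers into consecutive blocks $I_0,I_1,\dots$ of lengths $n_\nu=2^\nu n$. Block $I_\nu$ ends at $e_\nu=(2^{\nu+1}-1)n$. For blocks with $e_\nu\le J$, define
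$$W_\nu=\sum_{j\in I_\nu}\varepsilon_j,\qquad s=\sqrt{\frac{12\log V(r)}n}.$$
Assign to each $(x,y)\in\mathcal P$ the largest $\nu$ with $e_\nu\le h(x)$. This index is deterministic. Call the pair *atypical* if $W_\nu>sn_\nu$, and *typical* otherwise.

By (13), $\tilde p(x)$ is nonincreasing in the variables $U_j$, $j\in I_\nu$, while $W_\nu$ is nondecreasing in them. Harris's inequality [17] says that such functions of independent variables are negatively correlated. Together with Hoeffding's inequality and Lemma 2(b), it gives
$$\mathbb E\big[p(x)p(y)\mathbf 1\{W_\nu>sn_\nu\}\big]\lesssim e^{-s^2n_\nu/2}\,\mathbb Ep(x)=V(r)^{-6\cdot2^\nu}\,\mathbb Ep(x).$$
A pair with index $\nu$ has distance at most $2\ell(y,x)<12e_{\nu+1}\le2^{\nu+2}r$. For fixed $x$ and $\nu$ there are therefore at most $V(r)^{4\cdot2^\nu}$ choices of $y$. The contribution of atypical pairs to $\Theta$ is thus
$$\lesssim\sum_{\nu\ge0}V(r)^{-2\cdot2^\nu}\lesssim\frac1r\lesssim s. \tag{16}$$

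*Step 5: Typical pairs.* We select the first block whose sum is not large, using a continuous cutoff. Put
$$\chi_\nu=\min\Big\{1,\Big(2-\frac{W_\nu}{sn_\nu}\Big)_+\Big\},\qquad \varphi_\nu=\chi_\nu\prod_{\nu'<\nu}(1-\chi_{\nu'}).$$
Then $\sum_\nu\varphi_\nu\le1$ and $\varphi_\nu W_\nu\le2sn_\nu\varphi_\nu$. A typical pair with index $\nu$ has $\sum_{\nu'\le\nu}\varphi_{\nu'}=1$. Typical pairs therefore contribute at most a constant times
$$\Theta'=\sum_y\sum_\nu\mathbb E\big[\varphi_\nu\,\tilde p(y)\,q_{e_\nu}\big].$$

For $j\in I_\nu$, let $\varphi_\nu^{(j)}$ be obtained by deleting $\varepsilon_j$ from $W_\nu$. It does not depend on $U_j$, and it differs from $\varphi_\nu$ by at most $1/(sn_\nu)$.

Multiply (14), with $\tau=\infty$ and $j'=e_\nu$, by $\varphi_\nu^{(j)}$ and take expectations. Restoring $\varphi_\nu$ on both sides and averaging over $j\in I_\nu$ gives, for constants $C_1,C_2$,
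$$c\,\mathbb E\big[\varphi_\nu\tilde p(y)q_{e_\nu}\big]\le\frac{C_1}{n_\nu}\mathbb E\big[\varphi_\nu W_\nu\tilde p(y)\big]+\frac{C_2}{sn_\nu}\mathbb E\tilde p(y)\lesssim s\,\mathbb E\big[\varphi_\nu\tilde p(y)\big]+\frac{\mathbb E\tilde p(y)}{sn_\nu}.$$
Summing over $\nu$ and $y$ gives $c\Theta'\lesssim s+1/(sn)\lesssim s$, since $s^2n\ge1$. With (16), we obtain $\Theta\lesssim s/c$. This bound, (15) and (12) prove (11). ∎

**Corollary.** Fix $B\ge3$, $\Delta$, $c$ and $\eta$. The following statements hold uniformly over the rules of Theorem 1.

(a) Suppose a family of networks satisfies $V(r)\le\bar V(r)$, where $\log\bar V(r)=o(r)$. For every $\epsilon>0$ there is $g_\epsilon$, independent of $N$, such that $\mathbb P(G\ge g_\epsilon)\le\epsilon$.

(b) On trees, and on networks whose 2-connected blocks have bounded size,
$$\mathbb P\big(G\ge N^{1-\delta}\big)\le C'\sqrt{\delta+1/\log N},\qquad 0\le\delta\le\tfrac12,$$
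with $C'$ independent of $N$ and $\delta$. In particular, $G/N\to0$ in probability.

*Proof:* For (a), choose $r$ with $(C/c)\sqrt{\log\bar V(r)/r}\le\epsilon$ and put $g_\epsilon=C\bar V(r)$. If $g_\epsilon>N$ there is nothing to prove. For (b), $V(r)$ grows at most exponentially. For large $N$ we may therefore choose $r$ proportional to $\log N$ with $CV(r)\le\sqrt N$, and apply (11). ∎

## IV. DETAILED DISCUSSION ON THE NETWORK MSD

Under part (a) of the corollary, (8) shows that with probability at least $1-\epsilon$ the small-step-size MSD is at least a constant times $M(\mu\sigma_v^2+\rho\sigma_c^2/\mu)$. Neither measurement noise nor link noise is averaged down by adding nodes. We now compare this with two schemes of the same communication cost.

### A. Stochastic Selection

Let the fixed weights be doubly stochastic with $c_{kk}\ge\eta$. The matrices $A_i$ are then i.i.d., with doubly stochastic mean and diagonal entries at least $\eta$. Their off-diagonal columns are independent and have sums at most $1-\eta$.

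Under these conditions, Theorems 1 and 5(c) of [5] give, with $\gamma=(1-\eta)/\eta$ and any vector $x$ of average $\bar x$,
$$\mathbb E(\pi_i^Tx-\bar x)^2\le\frac{\gamma}{N+\gamma}\cdot\frac{\|x-\bar x\mathbb 1\|^2}N .$$
Summing over the standard basis vectors gives $G\ge\eta N$. On the networks of part (a), unsynchronized sequential selection is therefore worse than stochastic selection by a factor of order $N$ at small step-sizes, with probability at least $1-\epsilon$.

### B. Recovering the Gain with One Register

Let each node keep one number $z_k$ per group, initialized to 1. At each iteration it does the following:

1. If it transmits this group, it sets $z_k\leftarrow c_{kk}$.
2. It sets $z_k\leftarrow z_k+\sum_{l\in S_{k,i}}c_{lk}$.
3. It uses $a_{lk,i}=c_{lk}/z_k$ in (2).

The weights are periodic after the first period. The register plays the role of a push-sum weight [13]. It is never transmitted, so link noise cannot corrupt it.

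**Theorem 2 (Linear Gain with Memory).** Let $\{c_{lk}\}$ be doubly stochastic and positive on the links of a connected network, with $c_{kk}\ge\eta$. For every $B$ and all offsets, the above rule has
$$G\ge\frac{4\eta}{(1+\eta)^2}\,N,$$
and (8) applies to it with $c$ equal to the smallest link weight.

*Proof:* Let $z_{k,i}$ be the register before iteration $i$, after the first period. Each neighbor is heard exactly once between consecutive resets. Hence $\eta\le z_{k,i}\le1$, and $z_{k,i}=1$ whenever $k$ transmits at time $i$. In particular, the hypotheses of Lemma 1 hold.

The $k$th entry of $z_{i+1}^TA_i$ is
$$z_{k,i+1}-\sum_{l\in S_{k,i}}c_{lk}+\mathbf 1\{k\text{ transmits}\}\sum_{l\ne k}c_{kl}.$$
If $k$ is silent, this equals $z_{k,i}$. If $k$ transmits, it equals $c_{kk}+(1-c_{kk})=z_{k,i}$. Thus $\pi_i$ is proportional to $z_i$.

Let $\bar z$ be the average entry of $z_i$. Averaging $(z_{k,i}-\eta)(1-z_{k,i})\ge0$ gives
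$$\frac{\|z_i\|^2}N\le(1+\eta)\bar z-\eta\le\frac{(1+\eta)^2}{4\eta}\,\bar z^2,$$
which proves the bound. ∎

For $\eta=1/2$, the rule retains at least $8/9$ of the full gain.

### C. A Bound for All Step-Sizes on a Chain

The threshold $\mu_0$ of Lemma 1 may depend on $N$. The next result has no such restriction.

**Theorem 3 (Error Floor).** Consider a chain of $N\ge2$ nodes with fixed weight $c\in(0,\frac12)$ on every link. Let $R_{u,k}=I$, $B\ge3$, and let the counters be unsynchronized. There is $\kappa=\kappa(c,B)>0$ such that, for all $N$ and all $0<\mu\le\frac12$,
$$\mathbb E_\theta[\mathrm{MSD}]\ge\kappa M\Big(\mu\sigma_v^2+\frac{\sigma_c^2}\mu\Big)\ge2\kappa M\sigma_v\sigma_c .$$

*Proof:* *Reduction to a random walk.* Let $Z_0=x$, and let $Z$ move by the transition matrices $A_i,A_{i-1},\dots$. Unroll (9). Different noise terms are orthogonal. By Jensen's inequality, replacing the later factors $I-\mu\mathcal R$ in each term by their means can only decrease its second moment. Hence
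$$\mathrm{MSD}\ge\frac MN\sum_x\sum_{n\ge0}(1-\mu)^{2n}\Big\langle\mu^2\sigma_v^2\sum_k\mathbb P_x(Z_{n+1}=k)^2+\sigma_c^2\sum_{k\ne l}\mathbb P_x(Z_n=k,Z_{n+1}=l)^2\Big\rangle. \tag{17}$$

Put $T=\lfloor1/\mu\rfloor$. If $T$ is bounded by a constant, the term $n=0$ suffices. For large $T$ we prove the following claim, with positive constants $p_0,\epsilon$ depending only on $c,B$.

*Claim.* For each $x$, with probability at least $p_0/2$ over the offsets, there is a node $y$ into which $Z$ makes at least $\epsilon T/2$ jumps in expectation during its first $T$ steps.

If $f_n$ is the probability of a jump into $y$ at step $n+1$, both inner sums in (17) are at least $f_n^2/2$. The claim gives $\sum_{n<T}f_n^2\ge\epsilon^2T/4$. Since $(1-\mu)^{2n}\ge1/16$ for $n<T$, the theorem follows.

*A favorable environment.* By (6), the flux $\phi_j=m_j\omega(j,j+1)$ equals the reverse flux. By (5),
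$$\log\frac{\phi_j}{\phi_{j-1}}=-\log(1-c)\,\xi_j,\qquad \xi_j=\mathrm{sign}\big(D(j,j-1)-D(j,j+1)\big).$$
Extend the offsets and this relation to all integers, and normalize $\phi_x=1$. The $\xi_j$ are stationary, centered and 1-dependent. Conditioning on their shared link gives
$$\mathbb E\xi_j^2=\frac{B-1}B,\qquad \mathbb E\xi_j\xi_{j+1}=\frac{(B-1)(B-5)}{3B^2}.$$
Their asymptotic variance is $5(B-1)(B-2)/(3B^2)>0$.

Let $h=\log T$ and $R=\lceil h^2\rceil$. By the invariance principle for bounded finitely dependent sequences [18], the event
$$\Big|\log\phi_j+\frac{4h|j-x|}R\Big|\le\frac h8\quad\text{for all }|j-x|\le R \tag{18}$$
has probability at least some $p_0>0$ for large $T$.

Let $\mathcal I$ be the part of the chain within distance $R$ of $x$. Regarded as a network by itself, $\mathcal I$ has the same flux ratios. Part (a) of the corollary and (7) give a constant $K$ such that $\sum_{\mathcal I}\phi\le K\max_{\mathcal I}\phi$ with probability at least $1-p_0/2$. Assume this and (18), and let $y$ be an endpoint of a link of maximal flux in $\mathcal I$.

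*The walk in this environment.* After its first jump, the successive positions of $Z$ form the reversible walk with conductances $\phi$, by (5). Couple this walk with the corresponding walk on $\mathcal I$ until it reaches distance $R$ from $x$. For large $T$, (18) shows that:

- all conductances in $\mathcal I$ are at most $e^{h/8}$;
- those incident to $x$, and those between $x$ and $y$, are at least $e^{-h/3}$;
- those incident to a node at distance $R$ are at most $e^{-3h}$.

We use standard identities for reversible walks [19]. By reversibility, the coupling fails within $T$ jumps with probability at most $2Te^{-3h+h/3}=o(1)$. By the commute-time identity, the walk on $\mathcal I$ reaches $y$ after at most $8R^2e^{h/8+h/3}=o(T)$ jumps in expectation. Its mean return time to $y$ is at most $2K$.

By Markov's inequality, with probability at least $7/8$ it visits $y$ at least $\epsilon T$ times within $24K\epsilon T$ jumps. Each jump of $Z$ takes at most $B/c$ iterations in conditional expectation. For $\epsilon=c/(200KB)$ and large $T$, these jumps and the first one are completed within $T$ iterations with probability at least $7/8$. All required events hold together with probability at least $1/2$, which proves the claim. ∎

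## V. EXAMPLES

The following analytical examples show that the hypotheses and the form of (11) are needed.

**Example 1 (The growth rate is sharp up to a constant).** Replace every link of a complete binary tree by a path of $\ell_0$ links. Use the fixed weight $c\le1/6$ on all links, so that we may take $\Delta=3$ and $\eta=1/2$.

Here $V(r)\le1+6r\,2^{r/\ell_0}$. Theorem 1 gives a number $g_0$, independent of $N$, such that
$$\mathbb P(G\ge g_0)\le\frac{C}{c\sqrt{\ell_0}}. \tag{19}$$
In the other direction,
$$\mathbb P\Big(G\ge\tfrac18N^{1-37c\sqrt{\ell_0}}\Big)\ge1-\frac4N. \tag{20}$$

To prove (20), use $m_l/m_k=\omega(k,l)/\omega(l,k)$ along the path from $o$ to $y$. Up to an error of at most $3c$, $\log(m_y/m_o)$ is the sum over interior path nodes $v$ of
$$\log\omega(v,\text{child})-\log\omega(v,\text{parent}).$$
These terms are centered by exchangeability and bounded by $3c$. Terms at alternate nodes are independent, because offset differences on the links of a tree are independent.

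The depth $H_0$ is at most $\ell_0\log_2N$. Apply Hoeffding's inequality to the odd and even terms, and take a union bound over $y$. With probability at least $1-4/N$,
$$|\log(m_y/m_o)|\le15c\sqrt{H_0\log N}\quad\text{for all }y.$$
Now (7) gives (20).

The change from bounded gain to nearly linear gain therefore occurs at exponential growth rates $1/\ell_0$ of order $c^2$, the scale that appears in (11).

**Example 2 (Three groups are needed).** Take $B=2$ on a chain with equal weights. Then $D(j,j+1)=D(j+1,j)=:D_j$, and $\phi_j/\phi_{j-1}=(1-c)^{D_j-D_{j-1}}$. These ratios telescope. All $m_k$ are comparable, so $G$ is of order $N$ for all offsets.

**Example 3 (Cut-tree distance cannot be replaced by network distance).** On a ring, let each node give weight $1/3$ to its clockwise neighbor and $1/12$ to the other. Then $\omega(k,k+1)\in[\frac14,\frac13]$ and $\omega(k+1,k)\le\frac1{12}$.

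By (6), the current $m_k\omega(k,k+1)-m_{k+1}\omega(k+1,k)$ does not depend on $k$. It is at least $\frac16\max m$ and at most $\frac13\min m$. Hence $\max m\le2\min m$, and (7) gives $G\ge N/8$ for all offsets, although the ring has linear growth.

## VI. CONCLUSION

With at least three groups and independent uniform offsets, no regular memoryless rule retains a linear small-step-size gain on bounded-degree trees or on bounded-degree networks with bounded blocks. Under uniformly subexponential growth, only a constant gain survives. This affects measurement noise and link noise alike. With doubly stochastic weights and self-weights bounded below, stochastic selection avoids the loss, and so does one local register per group.

The results do not contradict the simulations of [3], which use a common counter. They show that the preference for sequential selection cannot be carried over to uncoordinated counters without a change of rule. The gain under random offsets on 2-connected meshes, such as planar grids, is not determined here.
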